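# A Short Proof of a Corrected Guarantee for Learning Factored MDPs with Unawareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Innes and Lascarides describe an agent that learns a factored Markov decision process from trials and expert advice while initially unaware of some variables and actions. Their main theorem says that its average error converges to a limit no larger than the expert's tolerance $\beta$. We show that this is false as printed, and give a short proof of a corrected version. With exploration rate $\epsilon$, the upper limit of the error is at most $\beta+O(\epsilon)$. It is at most $\beta$ itself for all small $\epsilon$, unless some policy has error exactly $\beta$. The proof uses nothing about how the agent learns its model. Two small examples show that the $O(\epsilon)$ term cannot be removed and that the limit need not exist.

## 1 Introduction

An agent learning a factored Markov decision process (FMDP) may not know at the outset which variables and actions exist. Innes and Lascarides (2019a), hereafter IL, pair such an agent with an expert, who suggests better actions when the agent's recent average error exceeds a tolerance $\beta$. Their Theorem 1 assumes that the optimal policy terminates and that every variable affects the optimal action somewhere. It concludes that the agent's average error converges to some $c\le\beta$, whatever its initial awareness. IL approach this through separate lemmas on discovering actions, variables and rewards.

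Discovery can fail, however. For example, suppose a trainee mishandles a rare and lucrative kind of order. Whenever such an order arrives, the supervisor's forecast of the takings rises, so she sees no reason to step in. She does step in after small slips on routine orders, and each time she restarts her tally. The trainee can stay above her tolerance for ever without hearing about the real problem. This can happen under IL's protocol, so **the printed theorem is false, and what we prove is a corrected form of it.**

Our proof tracks only which actions the agent has been advised against. This information eventually stops changing. If every policy it then permits is within tolerance, only the cost of exploration remains. Otherwise some permitted episode is worse than the tolerance. Repeating that episode when the expert's tally is already over tolerance would force fresh advice, which can no longer happen. So the tally must eventually stay within tolerance.

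There are three contributions. First, we reduce the protocol to one finiteness property (Section 3.2). Second, we derive the corrected guarantee from it, with no assumption that the variables are relevant and no analysis of the learned reward, transition or value functions (Section 3.3). Third, we show that both changes to the conclusion are necessary (Section 4). Every statement is proved in full after the references.

## 2 The Learning Task

We first recall IL's setting, and then bound what exploration costs an agent whose other choices are good.

### 2.1 Episodes and Errors

The states of an FMDP are the joint assignments to a finite set $\mathcal X^+$ of finite-valued variables. There is a finite action set $A^+$, a Markov transition function, a reward $\mathcal R(s)$ and a set of terminal states. Episodes $n=0,1,\dots$ begin at independent draws from a fixed start distribution. The state at step $m$ of episode $n$ is $s_{m,n}$, and the episode's return is $G^n=\sum_m\gamma^m\mathcal R(s_{m,n})$, where $0\le\gamma\le1$. A global clock $t$ ticks at every step, and at least once per episode.

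A *policy* is deterministic and stationary unless we say otherwise. Let $V$ and $Q$ be the value functions of an optimal policy $\pi_+$, and let $\bar V$ be the mean of $V$ under the start distribution. An action $a$ is a *mistake* at a non-terminal state $s$ if $Q(s,a)<V(s)=\max_bQ(s,b)$. The error of a policy and the average error over episodes $j,\dots,n$ are

$$
\mathit{Err}(\pi)=\bar V-\mathbb E_\pi[G],\qquad
\mathit{Err}(j,n)=\bar V-\frac1{n-j+1}\sum_{i=j}^nG^i. \tag{1}
$$

A policy is *proper on* a set of states if it reaches a terminal state with probability one from each of them. It is *proper* if this holds on all states.

IL assume that the optimal policy is proper. We read this as covering every way of breaking ties: **every mistake-free policy is proper.** Without ties, this is exactly their assumption. With ties, it is needed for their claim to make sense. An agent whose only action is never a mistake and never terminates receives no advice and never finishes an episode, so its average error is undefined.

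### 2.2 The Cost of Exploring

Fix $0<\epsilon\le1$. For $A\subseteq A^+$, let $\mathcal S_A$ be the set of states reachable from start states using $A$. Take nonempty sets $K(s)\subseteq A$, and let $\Pi(K)$ be the set of policies with $\pi(s)\in K(s)$ everywhere.

An agent is *$\epsilon$-greedy for $(A,K)$* if it acts as follows. At each step it selects a *greedy action* in $K(s)$, in any way that depends on the history. It plays that action with probability $1-\epsilon$, and a uniformly random action of $A$ otherwise. Lemma 1 says that such an agent does almost as well as the worst policy in $\Pi(K)$.

**Lemma 1.** *There is a constant $C>0$, depending only on the FMDP, with the following property. Suppose every $\pi\in\Pi(K)$ is proper on $\mathcal S_A$. On almost every run in which all episodes end and the agent is eventually $\epsilon$-greedy for $(A,K)$,*

$$
\limsup_{n\to\infty}\mathit{Err}(0,n)\le\max_{\pi\in\Pi(K)}\mathit{Err}(\pi)+C\epsilon .
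$$

*If $\Pi(K)$ has only one member, then $\mathit{Err}(0,n)$ also converges.*

## 3 Learning from Objections

At time $t$ the agent is aware of variables $\mathcal X^t\subseteq\mathcal X^+$ and of a nonempty action set $A^t\subseteq A^+$. Both sets only grow. In state $s$ it observes the projection $s[\mathcal X^t]$.

### 3.1 Expert Advice

The expert has a tolerance $\beta\ge0$ and integer parameters $\mu,\kappa\ge0$. Let $t'$ and $n'$ be the time and episode of its last objection, both initially $0$. As in IL's conditions (10–12), it *objects* to the action $a$ taken at $s_{m,n}$ exactly when all of the following hold:

$$t-t'>\mu, \tag{2}$$

$$\mathit{Err}(n',n)>\beta\quad\text{or}\quad m>\kappa, \tag{3}$$

$$a\text{ is a mistake at }s_{m,n}. \tag{4}$$

An objection names some $a'$ with $Q(s_{m,n},a')>Q(s_{m,n},a)$, which need not be optimal. In (3), the return of the current episode is replaced by IL's estimate

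$$\hat G=\sum_{i<m}\gamma^i\mathcal R(s_{i,n})+\gamma^mV(s_{m,n}).$$

Taking $n'$ as it stands when episode $n$ begins, define the expert's *tally*

$$W_n=\sum_{i=n'}^{n-1}(\bar V-\beta-G^i). \tag{5}$$

Until the expert objects in episode $n$, the test $\mathit{Err}(n',n)>\beta$ reads

$$W_n+\bar V-\beta-\hat G>0. \tag{6}$$

IL divide the sum in (1) by $n-j$ rather than $n-j+1$. That changes no limit and only deletes the constant $\bar V-\beta$ from (6). All our arguments hold with either divisor.

### 3.2 Acting on Advice

The agent of IL's Algorithm 2 explores uniformly over $A^t$ with probability $\epsilon$, and otherwise acts greedily. On hearing that $a'$ was better than $a$ under observation $o$, it adds $a'$ to $A^t$ and stores the inequality $a'\succ_o a$.

The stored inequalities *conflict* if they are inconsistent, that is, if they contain a cycle at some $o$. The inequalities on a cycle cannot all concern the same true state. The agent asks which variable distinguishes the states involved, and so learns a new variable. Unexpected rewards can also lead it to a new variable. A new variable voids the stored inequalities, since they refer to the old observations.

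Call $a\in A^t$ *permitted* at $s$ if no stored inequality ranks another action above it at $s[\mathcal X^t]$. Since there is no cycle, some action is permitted. If there is advice for this observation, some recommended action is permitted.

IL's agent plays the recommended action when it has one. They do not spell out how it treats several pieces of advice for one observation. We take it to respect them all, so that **its greedy action is always permitted.** We assume nothing else about that action. In particular, the learned model may be arbitrary.

Lemma 2 is the only property of the agent's reasoning that we use.

**Lemma 2.** *Every run has a settling time, after which $A^t$ and the sets of permitted actions are constant and the expert never objects to a permitted action.*

From now on, $A$ is the final action set of the run, and $\Pi$ is the set of policies that use only finally permitted actions.

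### 3.3 Replaying Episodes

A *script* is a finite sequence of states and actions in which every transition has positive probability. It may include restarts, and so span several episodes. Lemma 3 says that exploration acts out every script that keeps getting the chance.

**Lemma 3.** *Almost surely, the following hold for every script whose actions lie in $A$.*

*(a) If its first state is visited infinitely often, the run follows it infinitely often.*

*(b) If it begins at a start state and $W_n>0$ for infinitely many $n$, the run follows it from the beginning of infinitely many episodes $n$ with $W_n>0$.*

By Lemma 2, a script of permitted actions cannot draw an objection after the settling time. Applying this to two scripts, a long loop and a repeated bad episode, gives the main result.

Let $\beta_0$ be the largest error not exceeding $\beta$ among policies that are proper on the start states. It exists because there are finitely many policies and $\mathit{Err}(\pi_+)=0$.

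**Theorem 1.** *Suppose every mistake-free policy is proper, and let the agent and expert act as above, from any initial awareness. Then almost surely every episode ends, and*

$$
\limsup_{n\to\infty}\mathit{Err}(0,n)\;\le\;\max\{\beta,\ \beta_0+C\epsilon\}\;\le\;\beta+C\epsilon, \tag{7}
$$

*where $C$ depends only on the FMDP. On almost every run in which the agent's greedy policy is eventually constant, $\mathit{Err}(0,n)$ converges.*

For all but finitely many tolerances we have $\beta_0<\beta$. In that case (7) gives IL's bound $\beta$, with no extra term, for every $\epsilon\le(\beta-\beta_0)/C$.

## 4 Counterexamples

Theorem 1 departs from IL's conclusion in two ways: it has a term in $\epsilon$, and it bounds an upper limit. We give one problem for each. In both, every policy is proper and there is a single variable, on which the optimal action depends. Both therefore meet all of IL's hypotheses.

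### 4.1 Rare Prize

Fix any $\beta>0$, $\gamma>0$, $\mu$ and $\kappa$. Put $M=\beta+\mu+1$ and $p=\beta/M$. There are two start states, both with reward $0$, and three terminal states. Each action leads straight to a terminal state, whose reward is chosen to give the following return.

| Start state | Probability | $a$ | $b$ | $a^*$ |
|---|---|---|---|---|
| common | $1-p$ | $0$ | $-1$ | $-1$ |
| rare | $p$ | $0$ | $0$ | $M$ |

The unique optimal policy plays $a$ in the common state and $a^*$ in the rare one, so $\bar V=\beta$. The agent starts aware of everything except $a^*$.

**Proposition 1.** *For every $\epsilon\in(0,1]$, and however its greedy actions are chosen, the agent never hears of $a^*$. Almost surely,*

$$\liminf_{n\to\infty}\mathit{Err}(0,n)\ge\beta+(1-p)\epsilon/2 .$$

This contradicts IL's Theorem 1 and also their Lemma 2, and it does not rely on our reading of how advice is combined. It shows that the excess in (7) can be of order $\epsilon$.

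The failure is not simply that exploration costs more than $\beta$. With IL's default values $\mu=10$ and $\beta=\epsilon=0.1$, the lower bound is about $0.15$, while the $\epsilon$-greedy version of $\pi_+$ has error about $0.07$.

### 4.2 Two Routes

There is a start state $x$, an intermediate state $y$, and terminal states *win* and *lose*. The reward is $1$ at *win* and $0$ elsewhere, and $\gamma=1/2$. At $x$, action $a$ wins or loses with equal probability, and $b$ leads to $y$. At $y$, action $a$ wins and $b$ loses.

Both actions are optimal at $x$, and we take $\pi_+(x)=b$ and $\pi_+(y)=a$. However, only the route through $y$ suffers from exploration.

Let the agent be fully aware and learn as in IL's Section 2.2. It selects the most probable network and tree structures under fixed positive priors, and uses posterior mean parameters. It makes one value-iteration update per step, valuing terminal states at their rewards.

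**Proposition 2.** *For $0<\epsilon<1$, almost surely*

$$
\liminf_{n\to\infty}\mathit{Err}(0,n)=\frac{\epsilon^2}{16}<\frac{\epsilon(2-\epsilon)}{16}=\limsup_{n\to\infty}\mathit{Err}(0,n).
$$

## 5 Related Work

The model, the protocol and the aim of bounding the error by the tolerance are due to IL, as is the use of conflicting advice to reveal variables. Their proofs are in a supplement that we have not been able to consult, so we compare with the route laid out in their main text. That route treats three kinds of discovery separately. Ours does not ask what has been discovered, and uses none of their lemmas. We know of no other proof or correction of their theorem. Innes and Lascarides (2019b) study the analogous problem for decision networks. Halpern, Rong and Saxena (2010) study MDPs in which the agent discovers actions through its own exploration.

Other work bounds a learner's error when an expert intervenes at a threshold (Liu et al., 2023; Luo et al., 2023). There, intervention depends on an action-value gap at the current state. IL's expert uses a running average that restarts at every objection, which is what our replay argument has to handle.

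Our three lemmas adapt familiar ideas. Lemma 1 moves exploration into the environment, as Sutton and Barto (1998) do for $\epsilon$-soft policies. Lemma 2 is the elimination argument of learning from counterexamples (Angluin, 1988). Lemma 3 is the usual fairness property of random choice (Baier and Katoen, 2008), used in reinforcement learning by Singh et al. (2000). What we add is the replay argument applied to the expert's tally, together with the counterexamples.

## 6 Conclusion

IL's guarantee fails as printed, but a bound on the upper limit holds with an extra term of order $\epsilon$. For all but finitely many tolerances, that term disappears once $\epsilon$ is small. The guarantee follows from the advice protocol alone, so it holds for any model learner that respects the advice. Our argument waits for rare sequences of exploratory actions and gives no useful rate. Finding one is a natural next step.

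## Technical Supplement

### A Proof of the Guarantee

We use two textbook facts, both only for Lemma 1 in this section.

- **(F1)** Suppose every policy of a finite episodic MDP is proper. Then the episode length has a geometric tail, uniformly over all history-dependent randomised strategies. The least expected return among those strategies is attained by a deterministic stationary policy (Derman, 1970; Bertsekas and Tsitsiklis, 1991).
- **(F2)** The averages of a martingale difference sequence with uniformly bounded second moments tend to $0$ almost surely (Durrett, 2019).

**Proof of Lemma 1.** For $\pi\in\Pi(K)$, let $\pi^\epsilon$ be its $\epsilon$-greedy version over $A$. Every transition of $\pi$ remains possible under $\pi^\epsilon$, so $\pi^\epsilon$ is proper on $\mathcal S_A$ for all $\epsilon\in[0,1]$. Its Bellman equations therefore form a nonsingular linear system with coefficients affine in $\epsilon$, and the solution is Lipschitz on $[0,1]$. There are finitely many pairs $(\pi,A)$, so one constant $C$ gives $\mathit{Err}(\pi^\epsilon)\le\mathit{Err}(\pi)+C\epsilon$ for all of them.

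Fix $N$ and condition on episode $N$ beginning. Modify the agent so that, if it would cease to be $\epsilon$-greedy for $(A,K)$ from then on, it switches for good to a fixed $\pi^\epsilon$. Every run in the statement is unaffected for some $N$, so it suffices to treat the modified agent.

Regard exploration as part of the environment. From episode $N$ on, the agent controls an MDP on $\mathcal S_A$ with action sets $K(s)$, whose policies are the $\pi^\epsilon$. By (F1), the returns have bounded second moments and

$$\mathbb E[\bar V-G^n\mid\text{history before episode }n]\le\max_{\pi\in\Pi(K)}\mathit{Err}(\pi^\epsilon),$$

with equality if $\Pi(K)$ has one member. Now apply (F2). ∎

There are finitely many pairs $(A,K)$, so Lemma 1 also applies to a pair that depends on the run.

**Proof of Lemma 2.** The sets $\mathcal X^t$ and $A^t$ grow within finite sets, so they are eventually constant. After that, the store of inequalities grows within a finite set, so it too is eventually constant. An objection to a permitted action would supply an inequality not yet stored, and so enlarge either the store or $\mathcal X^t$. ∎

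**Proof of Lemma 3.** There are countably many scripts, so fix one. Call a moment an *opportunity* if the agent is aware of the script's actions and, for (a), is in its first state or, for (b), is about to begin an episode $n$ with $W_n>0$. Opportunities are determined by the past.

Each known action is played with probability at least $\epsilon/|A^+|$. So at each opportunity the script is followed with conditional probability at least some fixed $q>0$. Starting from any given time, select successive opportunities spaced further apart than the script's length. The probability that $j$ of them occur and all fail is at most $(1-q)^j$. Hence infinitely many opportunities almost surely yield infinitely many successes. ∎

**Proof of Theorem 1.** Fix a run outside the null sets of Lemmas 1 and 3.

*Step 1: every episode ends.* Let $\mathcal S_\infty$ be the nonempty set of states visited infinitely often. By Lemma 3(a), it is closed under restarts and under the actions in $A$.

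Suppose some $\pi\in\Pi$ is not proper on $\mathcal S_\infty$. Then $\pi$ has a recurrent class of non-terminal states inside $\mathcal S_\infty$. It makes a mistake at some state $s$ of this class, since otherwise playing $\pi$ on the class and $\pi_+$ elsewhere would be mistake-free and improper.

Take a script that follows $\pi$ from $s$ back to $s$ in more than $\mu+\kappa$ steps and then plays $\pi(s)$. By Lemma 3(a), the run follows it after the settling time. By Lemma 2, the expert makes no objection during it. But then (2), (3) and (4) all hold at its last action, a contradiction.

So every $\pi\in\Pi$ is proper on $\mathcal S_\infty$. Hence $\mathcal S_\infty$ contains a terminal state, and all episodes end. By closure, $\mathcal S_\infty\supseteq\mathcal S_A$. Lemma 1 now gives the claim about an eventually constant greedy policy. It also gives (7) if every $\pi\in\Pi$ has error at most $\beta$, and hence at most $\beta_0$.

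*Step 2: the remaining case.* Suppose some $\pi\in\Pi$ has $\mathit{Err}(\pi)>\beta$. Then $\pi$ can produce a complete episode $u$ with return $\bar V-\beta-\eta$ for some $\eta>0$. It can also produce an initial segment $w$ of an episode that ends with a mistake. Otherwise $V$ would solve the Bellman equations of $\pi$ on the states that $\pi$ reaches, giving $\mathit{Err}(\pi)=0$.

Let $\hat G$ be the expert's estimate at the last action of $w$. Choose an integer $L>\mu$ with

$$L\eta+\bar V-\beta-\hat G>0,$$

and consider the script made of $L$ copies of $u$ followed by $w$.

Suppose $W_n>0$ infinitely often. By Lemma 3(b), the run follows this script after the settling time, starting at an episode $n$ with $W_n>0$. By Lemma 2, the expert makes no objection during it, so $W_{n+L}=W_n+L\eta$. But then (2), (6) and (4) all hold at its last action, a contradiction.

So $W_n>0$ for only finitely many $n$. Cut the sum below just before each episode in which the expert objected. By (5), the pieces are tallies $W_j$ with distinct indices, so for every $n$,

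$$\sum_{i<n}(\bar V-\beta-G^i)\le\sum_{j=0}^\infty\max\{W_j,0\}<\infty .$$

Dividing by $n$ gives $\limsup_n\mathit{Err}(0,n)\le\beta$. ∎

### B Proofs for the Counterexamples

**Proof of Proposition 1.** Call an episode a *loss* if $b$ is played in the common state. Until $a^*$ is mentioned, losses return $-1$ and all other episodes return $0$. Since $\bar V=\beta$, the tally $W_n$ counts the losses among episodes $n',\dots,n-1$.

Every action is taken at $m=0$, so $\hat G=V(s)$ and (3) reduces to $W_n>V(s)$. This means $W_n>0$ in the common state and $W_n>M$ in the rare state.

The tally rises only after a loss, and then by at most one. If $W_n=\mu+1$, then $t-t'\ge n-n'>\mu$, so a further loss draws an objection and gives $W_{n+1}=1$. Thus $W_n\le\mu+1<M$ throughout, and the expert never objects in the rare state. In the common state, $a^*$ is better than neither known action. So $a^*$ is never mentioned.

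It follows that $\mathit{Err}(0,n)$ equals $\beta$ plus the fraction of losses. By the strong law of large numbers, exploration alone produces losses with limiting frequency $(1-p)\epsilon/2$. ∎

**Proof of Proposition 2.** All statements below hold almost surely, and constants may depend on the run. By exploration, each of the four state–action pairs is tried $\Theta(n)$ times in $n$ episodes. For either action, the empirical successor distributions at $x$ and $y$ have different limits.

By Stirling's formula, the logarithm of each of IL's Dirichlet structure scores is the maximised log-likelihood plus $O(\log n)$. Structures that separate $x$ from $y$ therefore beat those that pool them by $\Theta(n)$, and are eventually always selected. From then on, each estimated transition probability from $x$ or $y$ is its empirical frequency plus $O(1/n)$.

The rewards of $y$, *win* and *lose* are eventually known, and the value iterates are bounded because $\gamma<1$. So the agent's value for $y$ is $1/2+O(1/n)$, and its greedy action there is eventually $a$.

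Let $j=\Theta(n)$ count the trials of $a$ at $x$, and let $Z_j$ be the number of wins minus the number of losses among them. Then $Z$ is a simple random walk, and the agent's estimates satisfy

$$Q_t(x,a)-Q_t(x,b)=\frac{Z_j+O(1)}{4j}.$$

The expert never objects at $x$. So the sign of $Z_j$ decides the greedy action there whenever $|Z_j|$ exceeds a constant.

Fix an integer $k\ge2$. By Donsker's theorem, the probability that $Z_i>\sqrt j$ for all $i\in[j,kj]$ stays bounded away from $0$ as $j\to\infty$. With positive probability, then, this happens for infinitely many $j$. That event is invariant under finite permutations of the increments, so it has probability one by the Hewitt–Savage zero–one law (see Durrett, 2019, for both theorems). The same holds for $-Z$.

Since $k$ is arbitrary and $j=\Theta(n)$, each action is greedy at $x$ throughout arbitrarily late ranges of episodes $[n_1,n_2]$ with $n_2/n_1$ arbitrarily large.

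An episode through $y$ has expected error $\epsilon/8$, and an episode by the other route has expected error $0$. The conditional expected error of an episode is therefore $(\epsilon/2)(\epsilon/8)$ when $a$ is greedy at $x$, and $(1-\epsilon/2)(\epsilon/8)$ when $b$ is. The running average of these conditional errors has those two values as its lower and upper limits. By (F2), so does $\mathit{Err}(0,n)$. ∎
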